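# The Revenue Cost of Affine Maximizers in Automated Mechanism Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable methods for designing combinatorial auctions search within a hierarchy of VCG-based classes, the largest of which is the class of affine maximizer auctions (AMAs). Sample complexity bounds guarantee that, given enough data, the search finds an auction nearly as good as the best one in its class. They do not say how much revenue is lost by choosing the class. We determine this loss for $n$ independent bidders. In the worst case, the optimal deterministic strategy-proof auction earns $\ln n\pm O(\ln\ln n)$ times the revenue of the best AMA. The lower bound holds for all bidder weights and allocation boosts, even when lotteries are allowed, and it remains logarithmic for subadditive bidders. The upper bound needs only VCG with reserve prices on bundles. We also show that the same tight factor separates auctions with bidder weights from auctions without them. For additive bidders, whose values may be arbitrarily correlated across items, the loss is at most a factor of 6.

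## 1 Introduction

In a *combinatorial auction*, a seller offers $m$ items to $n$ bidders who have values for bundles. For one item and independent bidders, Myerson (1981) found the revenue-maximizing auction. For several items it is known only in special cases. *Automated mechanism design* responds by fixing a parameterized class of strategy-proof auctions and tuning the parameters on samples (Likhodedov and Sandholm, 2004, 2005; Sandholm and Likhodedov, 2015). The standard class is that of the *affine maximizer auctions*, which also underlies recent neural architectures (Curry et al., 2023; Duan et al., 2023).

This method can fall short of optimal revenue for two reasons other than computation. First, the samples may misrepresent the distribution. Balcan, Sandholm and Vitercik (2016) bounded this estimation error for the whole hierarchy of classes in use. Second, the class may contain no good auction. This approximation error is our subject.

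The usual justification for the class is the theorem of Roberts (1979) that, over unrestricted valuations, affine maximizers are essentially the only strategy-proof mechanisms. That theorem does not apply to auctions, and its extension by Lavi et al. (2003) needs further assumptions on the mechanism. Curry et al. (2023) list as an open question when, and whether, affine maximizers with lotteries can represent the optimal auction. For independent bidders, it was to our knowledge not even known whether the best AMA always earns a constant fraction of the optimum.

We show that it does not, and we find the worst-case loss up to lower-order terms.

### 1.1 The Auction Classes

An AMA runs the VCG mechanism after multiplying each bidder's bids by a *weight* and adding a *boost* to each allocation. In a *virtual valuation combinatorial auction* (VVCA), the boost is a sum of one term per bidder (Likhodedov and Sandholm, 2004). In a *$\lambda$-auction*, the weights are equal (Jehiel et al., 2007). Below both lie the *mixed bundling auctions with reserve prices* (MBARPs), which have a reserve price for each item and a boost for selling everything to one bidder (Tang and Sandholm, 2012). Above the hierarchy lie the *lottery AMAs* of Curry et al. (2023).

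Our upper bounds use *reserve auctions*, by which we mean VCG with a reserve price for each bidder and bundle. A reserve auction is both a VVCA and a $\lambda$-auction. Section 2 gives formal definitions.

### 1.2 Summary of Results and Techniques

Throughout, the bidders' valuations are drawn independently from distributions with finite support, and $\mathcal D$ is the joint distribution. No bound depends on the size of the support or on the range of the values. Let $\mathrm{OPT}(\mathcal D)$ be the optimal expected revenue of a deterministic strategy-proof auction. For a class $\mathcal A$, let $\mathrm{Rev}_{\mathcal A}(\mathcal D)$ be the supremum of expected revenue over $\mathcal A$.

**Definition 1 (Revenue gap).** The $n$-bidder *revenue gap* of $\mathcal A$ is the supremum of $\mathrm{OPT}(\mathcal D)/\mathrm{Rev}_{\mathcal A}(\mathcal D)$ over all $m$ and all $\mathcal D$ with $\mathrm{OPT}(\mathcal D)>0$.

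The benchmark is deterministic because the hierarchy is. Randomization alone can raise revenue by an unbounded factor, even with one bidder (Briest et al., 2010; Hart and Nisan, 2019).

**Theorem 1.** *The revenue gaps of lottery AMAs, AMAs, VVCAs and $\lambda$-auctions are all $\ln n\pm O(\ln\ln n)$. More precisely:*

*(a) For every $\mathcal D$, with $\mu=\min\{n,m\}$,*
$$\mathrm{OPT}(\mathcal D)\le\big(\ln\mu+\ln(1+\ln\mu)+19\big)\,\mathrm{Rev}_{\rm reserve}(\mathcal D).$$

*(b) For every sufficiently large $n$, there is a distribution $\mathcal D$ with $m\le n^6$ such that*
$$\mathrm{OPT}(\mathcal D)\ge(\ln n-13\ln\ln n-6)\,\mathrm{Rev}_{\rm lottery\ AMA}(\mathcal D).$$
*With subadditive valuations, the same holds with half this factor.*

The four classes thus have the same worst case. They can nevertheless be far apart on a given distribution.

**Theorem 2.** *For every sufficiently large $n$, there is a distribution $\mathcal D$ with $m\le n^6$ such that*
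$$\mathrm{Rev}_{\rm VVCA}(\mathcal D)\ge(\ln n-13\ln\ln n-6)\,\mathrm{Rev}_{\lambda\text{-auction}}(\mathcal D).$$

By Theorem 1(a), this is tight up to lower-order terms. Next we consider additive bidders, the most common setting in experiments.

**Theorem 3.** *If all valuations are additive, with arbitrary correlation across items, then $\mathrm{OPT}(\mathcal D)\le 6\,\mathrm{Rev}_{\rm reserve}(\mathcal D)$.*

Section 4 completes the picture by observing that no such guarantee as Theorem 1(a) holds for MBARPs.

Our analysis has a parallel in that of Balcan et al. (2016), whose hierarchy we study. They split the revenue of an AMA into $n+1$ pieces, $n$ of which are the maximum weighted welfare with one bidder removed. For the mixed bundling classes, they then fix the bids and follow these pieces as piecewise linear functions of the parameters. They use this structure to count the behaviors of a class. Similar structure appears in our revenue bounds.

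For Theorem 1(a), we fix the bids and integrate the maximum weighted welfare along a one-parameter family of auctions. For Theorems 1(b) and 2, we use the fact that all the payments come from a single maximization. A strategy-proof auction only has to withstand misreports by one bidder at a time. An AMA optimizes for all bidders at once, so in effect it searches over their joint misreports. We construct a market in which individual misreports almost never help, while joint misreports let valuable bidders obtain cheap bundles.

### 1.3 Additional Related Research

The closest positive result is due to Likhodedov and Sandholm (2005). They construct VVCAs for additive valuations and for unlimited supply, with approximation factors logarithmic in the range of the values. In single-parameter settings, VCG with reserves is a constant approximation under a hazard rate condition or a matroid constraint (Hartline and Roughgarden, 2009; Chawla et al., 2010). The negative examples of Hartline and Roughgarden concern particular rules for setting reserves, whereas ours apply to every AMA. Yao (2015) and Cai and Zhao (2017) obtain constant approximations with other auction formats when items are independent. Okada and Mikami (2026) prove that an AMA is exactly optimal for two additive bidders and two items with values uniform on $[c,c+1]$, for large $c$.

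The closest negative result is due to Sun et al. (2026). They show that when bidders are *correlated*, deterministic AMAs can earn an arbitrarily small fraction of the optimum. Theorem 1(a) therefore needs independence. They repair their example by adding a payment that depends on the other bids. That repair does not help on our instance (Remark 1).

Our upper bounds borrow several tools. Turning welfare into revenue at a logarithmic loss by varying a uniform price appears in Guruswami et al. (2005) and Balcan, Blum and Mansour (2008). Micali and Valiant (2008) give a guarantee of this kind for unrestricted valuations, against a welfare benchmark that omits the top bidder. Treating rare large values separately follows Li and Yao (2013) and Babaioff et al. (2014). Discounting a menu to make it robust is usually attributed to Nisan. Our proof of Theorem 3 is close in spirit to Yao's (2015) reduction from many additive bidders to one.

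## 2 Preliminaries

### 2.1 Mechanism Design Background

Bidder $i$ has a monotone valuation $v_i:2^{[m]}\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$, drawn from $\mathcal D_i$. An allocation $o=(o_1,\dots,o_n)$ is a list of disjoint bundles. We write $SW(v)=\max_o\sum_iv_i(o_i)$, and we write $(0,v_{-i})$ for the profile $v$ with Bidder $i$'s valuation replaced by zero.

We call an auction *strategy-proof* if truthful bidding is a dominant strategy, truthful bidders have nonnegative utility, and payments are nonnegative. Our upper bounds use these conditions only on the support of $\mathcal D$. The auctions we construct satisfy them for all monotone valuations.

### 2.2 Auction Classes

An **AMA** has weights $w_i>0$ and boosts $\lambda(o)\in\mathbb R$. Let
$$W(v)=\max_o\Big\{\sum_iw_iv_i(o_i)+\lambda(o)\Big\}.$$
The auction chooses a maximizer $o^*$, with ties broken by any rule, and charges Bidder $i$
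$$p_i(v)=v_i(o_i^*)-u_i(v),\qquad\text{where}\qquad u_i(v)=\frac{W(v)-W(0,v_{-i})}{w_i}.\tag{1}$$
Her utility is $u_i(v)$, and $0\le u_i(v)\le v_i(o_i^*)$. Summing (1) over the bidders gives the decomposition of Balcan et al. (2016).

A **lottery AMA** maximizes over a finite list of distributions over allocations, each with its own boost. Values are taken in expectation, and (1) is unchanged.

A **$\lambda$-auction** is an AMA with all $w_i=1$. A **VVCA** is an AMA with $\lambda(o)=-\sum_iw_ir_i(o_i)$ for some real-valued functions $r_i$. A **reserve auction** is a VVCA with $w_i=1$, $r_i\ge0$ and $r_i(\emptyset)=0$ for all $i$.

**Lemma 1.** *In a VVCA with $r_i(\emptyset)=0$, we have $p_i(v)\ge r_i(o_i^*)$.*

*Proof.* Deleting Bidder $i$'s bundle from $o^*$ shows that $W(0,v_{-i})\ge W(v)-w_iv_i(o_i^*)+w_ir_i(o_i^*)$. Substitute this into (1). ∎

## 3 The Revenue Gap of AMAs

### 3.1 Upper Bounds for AMAs, VVCAs and $\lambda$-Auctions

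Fix a deterministic strategy-proof auction $M$, and let $R=\mathrm{Rev}_{\rm reserve}(\mathcal D)$. We first convert $M$ into a reserve auction.

Draw an auxiliary profile $\hat v\sim\mathcal D$, independently of the actual profile $v$. For $t$ in the support of $\mathcal D_i$, let $b_i(t)$ and $\pi_i(t)$ be Bidder $i$'s bundle and payment when $M$ is run on $(t,\hat v_{-i})$. Let $\hat u_i(t)=t(b_i(t))-\pi_i(t)$, and define
$$P_i(b)=\max\Big\{0,\ \max_{t}\big(t(b)-\hat u_i(t)\big)\Big\}.$$
The function $P_i$ is monotone. Since $M$ is strategy-proof, $P_i(\emptyset)=0$ and $P_i(b_i(t))\le\pi_i(t)$.

The *half-price auction* is the reserve auction with $r_i=P_i/2$. For each $\hat v$, its expected revenue is at most $R$. Note also that $(v_i,\hat v_{-i})$ has distribution $\mathcal D$. Hence $(v_i,b_i(v_i),\pi_i(v_i))$ is distributed as Bidder $i$'s valuation, bundle and payment under $M$.

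**Lemma 2.** *In the half-price auction, $p_i(v)\ge\pi_i(v_i)/2-\Delta_i$, where $\Delta_i=SW(0,v_{-i})$. If the valuations are additive, the same holds with*
$$\Delta_i=\sum_{j\in b_i(v_i)}\min\Big\{v_i(\{j\}),\ \max_{\ell\ne i}v_\ell(\{j\})\Big\}.$$

*Proof.* Write $b=b_i(v_i)$, $\pi=\pi_i(v_i)$ and $\hat u=\hat u_i(v_i)$. By Lemma 1 and the definition of $P_i$,
$$2p_i(v)\ge P_i(o_i^*)\ge v_i(o_i^*)-\hat u=p_i(v)+u_i(v)-\hat u.$$
Thus $p_i(v)\ge u_i(v)-\hat u$. Since $\hat u=v_i(b)-\pi$, it suffices to show that
$$u_i(v)\ge v_i(b)-\pi/2-\Delta_i.\tag{2}$$

In general, giving $b$ to Bidder $i$ and nothing to the others shows that $W(v)\ge v_i(b)-\pi/2$. Also $W(0,v_{-i})\le SW(0,v_{-i})$. This gives (2).

For additive valuations, let $y_j=\max_{\ell\ne i}v_\ell(\{j\})$. Take a maximizer for $(0,v_{-i})$ that gives Bidder $i$ nothing; one exists because $r_i\ge0$. Transfer to her each $j\in b$ with $v_i(\{j\})>y_j$. Each transfer costs the others at most $y_j$ in value. By monotonicity, their reserves do not rise, and hers is at most $\pi/2$. Hence $u_i(v)\ge\sum_{j\in b}\max\{v_i(\{j\})-y_j,0\}-\pi/2$, which is (2). ∎

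**Proof of Theorem 3.** Let $Y_j=\max_iv_i(\{j\})$, and let $Y_j'$ be an independent copy. The pair $(v_i,b_i(v_i))$ is independent of $v_{-i}$, and $M$ gives each item to at most one bidder. Therefore
$$\sum_i\mathbb E[\Delta_i]\le\sum_j\mathbb E\big[\min\{Y_j,Y_j'\}\big]=\sum_j\int_0^\infty\Pr[Y_j>x]^2\,dx.$$
Let $a_j=\sup_{x\ge0}x\Pr[Y_j>x]$. The $j$th integral is at most $\int_0^\infty\min\{1,a_j/x\}^2dx=2a_j$.

The reserve auction with $r_i(b)=\sum_{j\in b}x_j$ sells item $j$ whenever $Y_j>x_j$. Lemma 1 then gives $\sum_ja_j\le R$. By Lemma 2, $R$ is at least half the expected revenue of $M$ minus $2R$. So $M$ earns at most $6R$. ∎

**Proof of Theorem 1(a).** The *flat auction with reserve $r$* is the reserve auction with $r_i(b)=r$ for all $i$ and all $b\ne\emptyset$. By Lemma 1, it earns at least $r$ whenever some $v_i([m])$ exceeds $r$. In particular, $R=0$ only if all values are zero, so assume $R>0$.

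Let $L=2+\ln\mu$ and $T=LR$. Call Bidder $i$ *large* if $v_i([m])>T$, and *small* otherwise. Let $\alpha$ be the probability that all bidders are small. The flat auction with reserve $T$ shows that $T(1-\alpha)\le R$. Using independence, we obtain
$$\alpha\ge1-\frac1L\ge\frac12,\qquad\sum_i\Pr[i\text{ is large}]\le-\ln\alpha\le\frac1{L-1}.$$
Let $\mathcal D'$ be $\mathcal D$ conditioned on all bidders being small, and let $V=\mathbb E_{\mathcal D'}[SW(v)]$. Payments are nonnegative, so every reserve auction earns at most $R'=RL/(L-1)$ under $\mathcal D'$.

*Bounding $V$.* Fix $v$ in the support of $\mathcal D'$, and let $W_r(v)$ be the value of $W$ in the flat auction with reserve $r$. As a function of $r$, it is continuous and piecewise linear, with $W_0(v)=SW(v)$ and $W_T(v)=0$. Away from its breakpoints, its slope is $-h_r(v)$, where $h_r(v)\le\mu$ is the number of bidders who receive a nonempty bundle. By Lemma 1, $r\,\mathbb E_{\mathcal D'}[h_r]\le R'$. Hence
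$$V=\int_0^T\mathbb E_{\mathcal D'}[h_r]\,dr\le\int_0^T\min\Big\{\mu,\frac{R'}r\Big\}dr=R'\big(L-1+\ln(L-1)\big).$$
Since $(\ln x)/x\le1/e$ and $R'\le2R$, it follows that
$$V\le(L+\ln(L-1)+1)R\qquad\text{and}\qquad V/(L-1)\le3R.$$

*Small bidders.* Redraw the valuation of each large bidder, conditioned on her being small. The resulting profile $v'$ has distribution $\mathcal D'$. Under $M$, the originally small bidders pay at most their values for their bundles, and these sum to at most $SW(v')$. So their expected total payment is at most $V$.

*Large bidders.* Let $\Pi$ be the expected total payment of the large bidders under $M$. In the half-price auction, count Bidder $i$'s payment only when she is the sole large bidder. Lemma 2 and independence give
$$R\ge\frac\alpha2\,\Pi-V\sum_i\Pr[i\text{ is large}]\ge\frac\Pi4-3R.$$
Thus $\Pi\le16R$, and $M$ earns at most $V+\Pi\le(L+\ln(L-1)+17)R$. ∎

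### 3.2 Lower Bound for AMAs

We construct a market in which each bidder's value has mean about $\ln n$, although no single price extracts more than 1 from her in expectation. Bidders with different values want different bundles, so a strategy-proof auction can charge almost the full value. We then show that an AMA does hardly better than a single price.

**Parameters.** Let $n$ be sufficiently large, and set
$$\epsilon=\frac1{\ln n},\qquad K=\big\lfloor(\ln n-13\ln\ln n)\ln n\big\rfloor,\qquad s_k=e^{\epsilon k},\qquad q_k=\frac\kappa{s_k}\quad(0\le k\le K),$$
where $\kappa$ makes the $q_k$ sum to 1. Then $\kappa\ge1-e^{-\epsilon}\ge\epsilon(1-\epsilon/2)$, $K\le\ln^2n$ and $s_K\le n/\ln^{13}n$. Consequently,
$$\bar s:=\sum_kq_ks_k=\kappa(K+1)\ge\ln n-13\ln\ln n-\tfrac12,\qquad nq_k\ge\tfrac12\ln^{12}n.\tag{3}$$

**Items.** The market has two versions. In the *two-way market*, each bidder *sends to* every other bidder. In the *one-way market*, $j$ sends to $i$ exactly when $j<i$. Bidder $i$ has $K+1$ *level items* $(i,0),\dots,(i,K)$. Whenever $j$ sends to $i$, there is a separate set $C_{ji}$ of $n^4$ items, called a *channel*. It is outgoing for $j$ and incoming for $i$. There are at most $n^6$ items in total.

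**Types.** Bidder $i$'s type consists of:

- a *level* $k$, drawn with probability $q_k$;
- one item $z_{i\ell}$ of each outgoing channel $C_{i\ell}$, called a *message*;
- a list of $k$ items of each incoming channel, called *keys*.

Given the level, all messages and keys are independent and uniform in their channels. Different bidders' types are independent.

**Valuations.** A bundle *fits* this type if it contains the item $(i,k)$, the set $C_{i\ell}\setminus\{z_{i\ell}\}$ for each outgoing channel, and at least one item of each incoming channel. A bundle *satisfies* the type if it fits, or if it contains both one of her level items and one of her keys.

Fix $\theta\in\{0,\frac12\}$. The valuation is $v_i=s_kg_i$, where
$$g_i(b)=\begin{cases}1&\text{if }b\text{ satisfies her type},\\ \theta&\text{if }b\ne\emptyset\text{ and }b\text{ does not satisfy her type},\\ 0&\text{if }b=\emptyset.\end{cases}$$
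This valuation is monotone. It is subadditive when $\theta=\frac12$.

The channels have the following property, because bundles are disjoint.

> $(*)$ If $j$ sends to $i$, and an allocation gives both of them bundles that fit, then $i$'s bundle contains $z_{ji}$.

A *standard bundle of level $k$* for Bidder $i$ consists of $(i,k)$, all but one item of each outgoing channel, and exactly one item of each incoming channel. Given a type profile, her *intended bundle* is the standard bundle of her own level that omits her messages $z_{i\ell}$ and contains the messages $z_{ji}$ sent to her. The intended bundles are disjoint.

Bidder $i$ is *lucky* if some $z_{ji}$ is one of her keys. Conditioned on any levels, the probability that some bidder is lucky is at most $n^2K/n^4\le1/n$.

**Lemma 3.** *In the two-way market, $\mathrm{OPT}(\mathcal D)\ge(1-\theta)(1-1/n)\,n\bar s$.*

*Proof.* Call Bidder $i$'s bid *valid* if it lies in the support of $\mathcal D_i$. A valid bid determines her level, because $v_i([m])=s_k$. It also determines her messages. To see this, take two types with the same valuation. Form a standard bundle of their level that omits the first type's messages and contains no key of either type. It satisfies the first type, so it satisfies the second, and therefore fits the second. Hence their messages agree.

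We offer each bidder a menu that depends only on the other bids. If another bid is invalid, Bidder $i$ is offered only the empty bundle, for free. Otherwise, she is also offered every standard bundle whose incoming items are the reported messages $z_{ji}$. Such a bundle costs $(1-\theta)s_k$ if its level is $k$. She receives an entry that maximizes her reported utility, so the auction is strategy-proof.

When all bids are valid, we select among the maximizers as follows.

- A bidder of level $k$ who is not lucky receives her intended bundle. It gives her utility $\theta s_k\ge0$. No other entry satisfies her, so none gives more.
- A lucky bidder is satisfied by every nonempty entry. She receives her intended bundle with the level item replaced by $(i,0)$. This is a cheapest nonempty entry, and her utility is nonnegative.

These bundles are disjoint. If some bid is invalid, at most one bidder is offered a nonempty bundle. So the auction is always feasible. When no bidder is lucky, each pays a $1-\theta$ fraction of her value, which gives the bound. ∎

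The next theorem is the main step in both of our lower bounds.

**Theorem 4.** *Consider a lottery AMA in either market. Suppose the bidders can be renumbered so that $w_1\ge\dots\ge w_n$ and $j$ sends to $i$ whenever $j>i$. Then its expected revenue is at most $n(1+5/\ln n)$.*

Fix such an auction and such a numbering. From here on, $v$ denotes a profile of types. Let $x_i(v)\in[0,1]$ be the expectation of $g_i(o_i)$ under the lottery chosen at $v$. Define
$$X(k)=\sum_i\mathbb E[x_i\mid i\text{ has level }k],\qquad U(k)=\sum_i\mathbb E[u_i\mid i\text{ has level }k].$$
If bidders of all levels wanted the same bundles, strategy-proofness would give $U(k+1)-U(k)\ge(s_{k+1}-s_k)X(k)$. The auction of Lemma 3 violates this inequality. We show that an AMA must nearly obey it.

**Lemma 4.** *For $0\le k<K$,*
$$U(k+1)-U(k)\ge(s_{k+1}-s_k)X(k)-\frac{5n\,s_{k+1}}{\ln^3n}.$$

*Proof.* Write $s=s_{k+1}$. Call level $k$ *low* and level $k+1$ *high*. Let $B$ be the set of bidders who are low or high, and let $N=|B|$. Until Step 5, we condition on $B$ and on the types of all bidders outside $B$. We assume $N\ge1$, and the indices $i$ and $t$ range over $B$.

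The bidders in $B$ are independently high with probability $\phi=1/(1+e^\epsilon)\in[\frac13,\frac12]$. Define
$$\xi_i=\mathbb E[x_i\mid i\text{ low}],\qquad d_i=\mathbb E[u_i\mid i\text{ high}]-\mathbb E[u_i\mid i\text{ low}].$$
Let $\delta=N^{-3/4}$ and $\delta'=\delta(1-\phi)$.

*Step 1: promoting a random group.* Draw $v$, and *mark* each low bidder independently with probability $\delta$. For each $t$, let $G_t$ be the set of marked bidders $i\ge t$. Form a profile $v^t$ from $v$ by changing the type of every $i\in G_t$ as follows.

- Her level becomes $k+1$.
- She keeps her keys and gains one in each incoming channel $C_{ji}$. If $j\in G_t$, the new key is the *old* message $z_{ji}$. Otherwise it is a fresh uniform item.
- Her own messages are replaced by fresh uniform items.

Given the levels and the marks, the messages and keys of $v$ are independent and uniform. Each message or key of $v^t$ is one of these variables or a fresh one, and no variable is used twice. Therefore the types in $v^t$ are independent, and each has the prior distribution given its level. Bidder $i$ is high with probability $\phi+\delta'$ if $i\ge t$, and with probability $\phi$ otherwise.

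*Step 2: the gain in $W$ from above.* Pass from the distribution of $v$ to that of $v^t$ one bidder at a time. By (1), $W(v)=w_iu_i(v)+W(0,v_{-i})$, and the last term does not depend on Bidder $i$'s type. So the step for Bidder $i$ changes the expectation of $W$ by $\delta'w_i\,\mathbb E[f_i(v_{-i})]$, where
$$f_i(v_{-i})=\mathbb E[u_i\mid i\text{ high},v_{-i}]-\mathbb E[u_i\mid i\text{ low},v_{-i}]\in[-s,s].$$
Here $v_{-i}$ follows an intermediate distribution, in which each bidder is high with probability $\phi$ or $\phi+\delta'$. Under the original distribution, $f_i$ has mean $d_i$.

Each altered bidder contributes at most $\delta'^2/(\phi(1-\phi))\le2\delta^2$ to the Kullback–Leibler divergence of the intermediate distribution from the original one. By Pinsker's inequality, their total variation distance is at most $\delta\sqrt N$. Hence
$$\mathbb E[W(v^t)-W(v)]\le\delta'\sum_{i\ge t}w_i\big(d_i+2s\delta\sqrt N\big).\tag{4}$$

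*Step 3: the gain in $W$ from below.* Draw an allocation $o$ from the lottery chosen at $v$, independently of the marks and the fresh items. Consider the marked bidders whose bundles in $o$ fit their old types. If there are any, call the one with the largest index *stranded*. This definition does not depend on $t$. Let $\sigma_i$ be the probability that Bidder $i$ is stranded, so that $\sum_i\sigma_i\le1$.

Suppose that $i\in G_t$ is not stranded and that $o_i$ satisfies her old type. We claim that $o_i$ satisfies her new type. This is clear if $o_i$ contains one of her level items and an old key. Otherwise $o_i$ fits her old type. Then there is a marked bidder $j>i$ whose bundle also fits. This bidder belongs to $G_t$ and sends to $i$. By $(*)$, $o_i$ contains the old message $z_{ji}$, which is now one of Bidder $i$'s keys. It also contains $(i,k)$, so the claim holds.

Write $g_i^t$ for the function $g_i$ of the new type. By the claim, every $i\in G_t$ has
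$$g_i^t(o_i)\ge g_i(o_i)-\mathbf 1[i\text{ is stranded}].$$
The lottery chosen at $v$ is available at $v^t$ with the same boost. Therefore
$$\mathbb E[W(v^t)-W(v)]\ge\mathbb E\Big[\sum_{i\in G_t}w_i\big(s\,g_i^t(o_i)-s_kg_i(o_i)\big)\Big]\ge\sum_{i\ge t}w_i\big(\delta'(s-s_k)\xi_i-s\sigma_i\big).\tag{5}$$

*Step 4: removing the weights.* Let
$$e_i=(s-s_k)\xi_i-d_i-2s\delta\sqrt N-s\sigma_i/\delta'.$$
By (4) and (5), $\sum_{i\ge t}w_ie_i\le0$ for every $t$. The numbers $1/w_i$ are positive and nondecreasing, so $1/w_i=\sum_{t\le i}a_t$ for some $a_t\ge0$. Thus
$$\sum_ie_i=\sum_ta_t\sum_{i\ge t}w_ie_i\le0.$$
Since $\delta'\ge\delta/2$ and $\sum_i\sigma_i\le1$, this gives
$$\sum_{i\in B}\big((s-s_k)\xi_i-d_i\big)\le2s\delta N^{3/2}+\frac{2s}\delta=4sN^{3/4}.\tag{6}$$
The outer inequality also holds when $B$ is empty.

*Step 5: removing the conditioning.* Each bidder belongs to $B$ with probability $\beta=q_k+q_{k+1}$. By independence, the left side of (6) has expectation
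$$\beta\big((s-s_k)X(k)-U(k+1)+U(k)\big).$$
By Jensen's inequality, the right side has expectation at most $4s(n\beta)^{3/4}$. Divide by $\beta$, and note that $4(n\beta)^{-1/4}\le5/\ln^3n$ by (3). ∎

**Proof of Theorem 4.** We follow Myerson's (1981) summation by parts. Let $F_k=\sum_{\ell\ge k}q_\ell$, with $F_{K+1}=0$. By (1), the expected revenue is $\sum_kq_k\big(s_kX(k)-U(k)\big)$. Moreover,
$$\sum_kq_kU(k)=U(0)+\sum_{k<K}F_{k+1}\big(U(k+1)-U(k)\big).$$
By Lemma 4 and $U(0)\ge0$, the expected revenue is at most
$$\sum_{k=0}^K\big(F_ks_k-F_{k+1}s_{k+1}\big)X(k)+\frac{5n}{\ln^3n}\sum_{k<K}F_{k+1}s_{k+1}.$$
The sequence $F_ks_k=\kappa\sum_{\ell=0}^{K-k}e^{-\epsilon\ell}$ decreases from 1 to 0. Since $X(k)\le n$, the first term is at most $n$. Since $K\le\ln^2n$, the second is at most $5n/\ln n$. ∎

**Proof of Theorem 1(b).** In the two-way market, every lottery AMA meets the hypothesis of Theorem 4. By (3), for large $n$,
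$$\frac{(1-1/n)^2\,\bar s}{1+5/\ln n}\ge\ln n-13\ln\ln n-6.\tag{7}$$
Combine this with Lemma 3, taking $\theta=0$ for general valuations and $\theta=\frac12$ for subadditive ones. ∎

All four classes in Theorem 1 contain the reserve auctions and are contained in the lottery AMAs. Parts (a) and (b) therefore determine their revenue gaps.

**Remark 1 (Other payment rules).** Suppose we add to each $p_i$ an arbitrary function of $v_{-i}$, keeping utilities nonnegative on the support, as in Sun et al. (2026). By independence, this shifts every $U(k)$ by the same amount. The proof of Theorem 4 uses only the differences of $U$ and the inequality $U(0)\ge0$, so its bound still holds. The loss is caused by the allocation rule itself.

### 3.3 Separating VVCAs from $\lambda$-Auctions

In the one-way market, an auction can avoid the hypothesis of Theorem 4 by giving senders more weight than receivers. We show that this recovers almost all of the value.

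**Proof of Theorem 2.** Take the one-way market with $\theta=0$. A $\lambda$-auction has equal weights, so it meets the hypothesis of Theorem 4 once the numbering is reversed. It therefore earns at most $n(1+5/\ln n)$.

Now return to the original numbering, and define a VVCA by $w_i=n^{-3i}$ and
$$r_i(b)=\begin{cases}0&\text{if }b=\emptyset,\\ (1-1/n)s_k&\text{if }b\text{ is a standard bundle of level }k\text{ for Bidder }i,\\ 2s_K&\text{otherwise.}\end{cases}$$
It maximizes $\sum_iw_i\big(v_i(o_i)-r_i(o_i)\big)$. Suppose no bidder is lucky. We claim that the allocation of intended bundles is the unique maximizer. In that allocation, the $i$th term is at least $w_i/n$.

Let $o$ be any other allocation, and let $i$ be the first bidder who does not receive her intended bundle. The earlier bidders leave only the item $z_{ji}$ in each of her incoming channels, and none of these is a key. So the only available standard bundle that satisfies her is the intended one. Her term in $o$ is therefore at most 0. The earlier terms are unchanged, and the later ones total at most $(n-1)w_{i+1}s_K<w_i/n$. This proves the claim.

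By Lemma 1, each bidder then pays at least a $1-1/n$ fraction of her value. So the VVCA earns at least $(1-1/n)^2n\bar s$, and (7) completes the proof. ∎

## 4 The Revenue Gap of Mixed Bundling Auctions

An MBARP has item reserves $r_1,\dots,r_m\ge0$ and a parameter $c\ge0$. It is the $\lambda$-auction whose boost is the total reserve of the unsold items, plus $c$ if one bidder receives everything. Its revenue gap is infinite even for one bidder. The argument is of the kind used by Hart and Nisan (2019), and we include it for completeness.

**Theorem 5.** *For every $m\ge2$, there is a single-bidder distribution $\mathcal D$ with*
$$\mathrm{OPT}(\mathcal D)\ge\frac{\binom m{\lfloor m/2\rfloor}}{2(m+1)(m+2)}\,\mathrm{Rev}_{\rm MBARP}(\mathcal D).$$

*Proof.* Let $b_1,\dots,b_N$ be the bundles of size $\lfloor m/2\rfloor$. Type $t$ has value $2^t$ for any superset of $b_t$ and value 0 otherwise. It occurs with probability $\gamma2^{-t}$, where $\gamma$ is a normalizing constant. Offering each $b_t$ at price $2^t$ earns $\gamma N$.

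In an MBARP, a bundle $b\ne[m]$ costs $r_0+\sum_{j\in b}r_j$, where $r_0=\max\{0,c-\sum_{j=1}^mr_j\}$. So every positive payment lies in $[x,(m+1)x]$ for some $x>0$ among $m+2$ numbers: $r_0,\dots,r_m$ and the price of $[m]$. Type $t$ pays at least $x$ only if $2^t\ge x$, an event of probability at most $2\gamma/x$. Each of the $m+2$ numbers thus accounts for expected revenue at most $2\gamma(m+1)$. ∎

## 5 Conclusion

We determined how much revenue can be lost by restricting automated mechanism design to affine maximizers. With $n$ independent bidders, the worst-case factor is $(1+o(1))\ln n$, and with additive bidders it is at most 6. Weights, general boosts and lotteries do not improve the leading term of the worst case, although weights alone can be worth the entire factor on a particular distribution. These results supply the approximation error that accompanies the estimation error bounded by Balcan et al. (2016).

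Our upper bounds show that good auctions exist in the class, but they do not give an efficient algorithm for finding one. Our lower bounds are asymptotic in $n$. Two questions remain: the best constant for additive bidders, and whether AMAs can outperform VVCAs by more than a constant factor.
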